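\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gJ}{\mathcal{J}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}

\title{Sharp Limits of Dimension-Independent Generalization\\ for Physics-Informed Neural Networks:\\ Navier-Stokes with Uncertain Viscosity}
\author{Claude}
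\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andre-Sloan, Kumar, Frangi and Mukherjee gave a generalization bound of order $N^{-1/2}$, free of the width and of the dimension $d$, for weight-bounded depth-2 Physics-Informed Neural Networks (PINNs) trained on the Navier-Stokes equations at $N$ collocation points. This work shows that an arbitrarily small convex and Lipschitz change of the viscous term destroys that rate, and finds the rate that replaces it. We maximize the viscous term over a small ball of viscosity tensors, which adds a multiple of the Schatten $s$-norm of the Hessian. For $1\le s<2$ the worst-case generalization error becomes $\min\{N,d\}^{1/s-1/2+o(1)}/\sqrt N$. For every $s$, the optimal dimension-independent exponent is $\min\{1/2,\,1-1/s\}$. At $s=1$, which is Pucci's operator, the dimension-independent sample complexity is finite but exponential in a power of the inverse accuracy. The lower bounds are proved by storing a locally decodable code in the first layer so that the spectrum of the Hessian decodes it.
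\end{abstract}

\section{Introduction}

A Physics-Informed Neural Network \citep{raissi} approximates the solution of a Partial Differential Equation (PDE) by minimizing the residual at finitely many collocation points. Much of the interest in this method comes from the hope that the number of points need not grow with the dimension. One therefore wants to know for which equations the empirical risk converges to the population risk, uniformly over the nets in use, at a dimension-independent rate.

For linear second-order PDEs, Rademacher complexity bounds were obtained by \citet{luo} for two-layer nets and by \citet{hu} for deep nets. For the Navier-Stokes equations, \citet{deryck} proved error estimates whose quadrature rate depends on the dimension.

\citet{source} considered depth-2 nets with a frozen second layer and bounded weights, trained with the Huber loss on the $(d+1)$-dimensional Navier-Stokes equations. They gave a bound of order $N^{-1/2}$ in which neither the width nor $d$ appears explicitly. They also expect the bound to carry over to other non-linear PDEs to which their contraction lemmas can be adapted.

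Subsequently, \citet{hashimoto} treated smooth non-linear operators in the variational setting by Taylor expansion. Their upper bound grows exponentially with the order of the expansion. These results leave open whether a change of non-linearity can alter the rate in $N$ when the nets, the loss and the weight bounds stay the same. We show that it can, and we compute the rate along a family of equations that contains Navier-Stokes.

\medskip
\noindent{\bf Uncertain Viscosity and Pucci's Operator.}
Let $\|Y\|_{S_s}$ be the $\ell_s$ norm of the singular values of $Y$, let $1/s+1/s'=1$, and let $\Hess$ be the spatial Hessian. Suppose that a symmetric viscosity tensor $V$ is only known to lie within distance $\kappa$ of $\nu I$. The extremal viscous term is
\begin{equation}\label{eq:visc}
\max_{\|V-\nu I\|_{S_{s'}}\le\kappa}\tr(V\Hess v)=\nu\Delta v+\kappa\|\Hess v\|_{S_s}.
\end{equation}
This operator is convex and rotation invariant, and it is uniformly elliptic when $\kappa<\nu$. For $s=1$ it is Pucci's maximal operator with ellipticity constants $\nu\pm\kappa$ \citep{cc}. Hamilton-Jacobi-Bellman equations with an uncertain diffusion matrix are standard targets for neural solvers in high dimension \citep{beck}.

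\subsection{Summary of Results}

\begin{theorem*}[{\bf Informal Statement of Theorems \ref{thm:main} and \ref{thm:pucci}}]
Replace the viscous term of Navier-Stokes by \eqref{eq:visc}, with any fixed $\kappa>0$. Consider depth-2 nets of arbitrary width with $\ell_1$-bounded weights, and collocation points of Euclidean norm at most $1$. For $1\le s<2$, the largest possible value of the data-averaged worst-case generalization error is
\[
\frac{\min\{N,d\}^{\frac1s-\frac12+o(1)}}{\sqrt N}.
\]
The number of collocation points that guarantees error $\epsilon$ in all dimensions is
\[
\epsilon^{-2+o(1)}\ \text{ for } s\ge2,\qquad
\epsilon^{-\frac{s}{s-1}+o(1)}\ \text{ for } 1<s<2,\qquad
\exp\big(\epsilon^{-\Theta(1)}\big)\ \text{ for } s=1.
\]
\end{theorem*}

Thus the exponent $1/2$ of \citet{source} extends exactly to $s\ge2$. Our lower bounds hold inside their class of weights and for all the activations they propose, including $\tanh^3$. The lower bound in the first display also holds when the collocation points are uniform on the cube.

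\subsubsection{Organization}

Section \ref{sec:related} discusses the closest earlier work. Section \ref{sec:setup} gives the definitions and Section \ref{sec:main} states the results. Section \ref{sec:proof} derives them from six lemmas, which are proved in Section \ref{sec:lemmas}. Section \ref{sec:conclusion} lists what remains open.

\subsection{Earlier Lower Bounds and the Sources of the Techniques}\label{sec:related}

The closest lower bound we know of is due to \citet{magen}, building on \citet{daniely}. They show that the class $x\mapsto f(Wx)$, with $W$ bounded in Frobenius norm, can have exponentially large size-independent sample complexity. Their Lipschitz function $f$ is built for the purpose, by assigning labels to a well-separated set of vectors. Here the non-linearity is a fixed classical operator that sees only eigenvalues, so all the information has to be stored in the weights and recovered from a spectrum.

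The storage mechanism comes from catalytic computation. Lemma \ref{lem:program} recasts the branching programs of \citet{potechin} and the interpolation procedure of \citet{cook} in terms of signed permutation matrices. A link between locally decodable codes and slow convergence of empirical means was found by \citet{briet}. Laying out a product of matrices as the blocks of one symmetric matrix is the clock construction of \citet{feynman}. The sensitivity of Schatten norms to long cycles underlies the streaming lower bounds of \citet{li}. Our upper bounds use the vector contraction inequality of \citet{maurer}.

The contributions here are the realization of these programs in the Hessian of a bounded, bias-free net with a frozen second layer, and the matching upper and lower rates that result.

\section{Mathematical Setup}\label{sec:setup}

We use the architecture and the loss of \citet{source}. Throughout, $d\ge2$ and $z=(x,t)\in[0,1]^{d+1}$.

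\begin{definition}[{\bf Huber Loss}]\label{def:huber}
For $\delta>0$, let $\ell(y)=\int_0^\delta(|y|-\theta)_+\,d\theta$. This equals $y^2/2$ for $|y|\le\delta$ and $\delta(|y|-\delta/2)$ otherwise.
\end{definition}

\subsection{PINN Loss for $(d+1)$-Navier-Stokes with Uncertain Viscosity}

For $\nu>0$, $\kappa\ge0$ and $s\in[1,\infty]$, the equations for the velocity $u$ and the pressure $P$ are $\nabla\cdot u=0$ and
\begin{equation}\label{eq:pde}
\res_k:=\partial_tu_k+(u\cdot\nabla)u_k+\partial_{x_k}P-\nu\Delta u_k-\kappa\|\Hess u_k\|_{S_s}=0,\qquad k\in[d].
\end{equation}
The case $\kappa=0$ is the incompressible Navier-Stokes system.

\begin{definition}[{\bf Neural Network and Class of Weights}]\label{def:net}
A frozen second layer of width $p$ is a pair $A\in\R^{d\times p}$, $a\in\R^p$ with $\sum_{k,q}|A_{kq}|\le1$ and $\|a\|_1\le1$. The class $\gC$ consists of all $W\in\R^{p\times(d+1)}$ whose rows satisfy $\|w_q\|_1\le1$. The net is
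\[
u(z)=A\,\sigma(Wz),\qquad P(z)=\ip{a}{\sigma(Wz)}.
\]
\end{definition}

These nets satisfy all the weight constraints of \citet{source}, with each of their constants $B_{f_1},\dots,B_{f_5},B_w,B_a$ equal to $1$.

\begin{definition}[{\bf Conditions on the Activation}]\
\begin{itemize}
\item[(A1)] $\sigma$ is twice differentiable, $\sigma''$ is Lipschitz on $[-1,1]$, and $\sigma''$ is not constant on $[0,1/8]$.
\item[(A2)] On a right neighbourhood of $0$, $\sigma''$ is the sum of a convergent power series $\sum_i\gamma_iy^i$ with $\max\{|\gamma_i|,|\gamma_{i+1}|\}\ge i^{-2i}$ for all large $i$.
\end{itemize}
\end{definition}

We always assume (A1). Condition (A2) is used only for uniform sampling. Both hold for $e^{-y}\mathrm{ReLU}^j(y)$ with $j\ge3$, whose non-zero Taylor coefficients are $\pm1/(i-j)!$. Both also hold for $\tanh^j$ and $\mathrm{sigmoid}^j$ with integer $j\ge1$. Indeed, the nearest singularities of these functions are two conjugate poles on the imaginary axis, so one of any two consecutive coefficients of large index $i$ has modulus at least $e^{-O(i)}$.

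\begin{definition}[{\bf Risks and Generalization Error}]\label{def:gap}
For $\lambda_0>0$, put
\[
L_W(z)=\sum_{k=1}^d\ell(\res_k(z))+\lambda_0\,\ell(\nabla\cdot u(z)).
\]
For independent $z_1,\dots,z_N\sim\gD$, let $\hat R(W)=\frac1N\sum_iL_W(z_i)$ and $R(W)=\E_{z\sim\gD}L_W(z)$. Define
\[
G_s(N,d)=\sup_{\gD}\ \sup_{p,A,a}\ \E\Big[\sup_{W\in\gC}\big(\hat R(W)-R(W)\big)\Big],
\]
where $\gD$ ranges over distributions on $\{z\in[0,1]^{d+1}:\|z\|_2\le1\}$. Let $G_s^{\rm unif}(N,d)$ be the same quantity with $\gD$ fixed to be uniform on $[0,1]^{d+1}$.
\end{definition}

The constants $c,C>0$, and those implicit in $O(\cdot)$ and $o(\cdot)$, may depend on $\sigma,\delta,\nu,\kappa,\lambda_0,s$. They never depend on $N$, $d$ or $p$.

\section{Main Results on Generalization Error for Uncertain Viscosity}\label{sec:main}

\begin{theorem}[{\bf Sharp Rate for Schatten Viscosity}]\label{thm:main}
Let $m=\min\{N,d\}$.
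\begin{enumerate}
\item[(i)] If $\kappa>0$ and $1\le s<2$, then
\[
\frac{m^{\frac1s-\frac12-o(1)}}{\sqrt N}\ \le\ G_s(N,d)\ \le\ C\,\frac{m^{\frac1s-\frac12}\sqrt{\log 2m}}{\sqrt N}.
\]
The lower bound holds for all large $m$, and $o(1)$ tends to $0$ as $m\to\infty$.
\item[(ii)] If moreover (A2) holds, the same bounds hold for $G_s^{\rm unif}(N,d)$, with $\log2d$ in place of $\log2m$.
\item[(iii)] If $\kappa=0$ or $s=2$, then $c/\sqrt N\le G_s(N,d)\le C/\sqrt N$. For $s>2$ the same holds with an extra factor $\sqrt{\log2m}$ in the upper bound.
\end{enumerate}
In particular, for every $\kappa>0$ and $s\in[1,\infty]$,
\[
\sup_dG_s(N,d)=N^{-\min\{\frac12,\,1-\frac1s\}+o(1)}.
\]
\end{theorem}

At $s=1$ the exponent vanishes. The next theorem shows that the rate is then polylogarithmic, and that slow convergence affects exact minimizers of $\hat R$ too.

\begin{theorem}[{\bf Pucci's Operator}]\label{thm:pucci}
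Let $s=1$ and $\kappa>0$. For all large $N$ the following hold.
\begin{enumerate}
\item[(i)] $c(\log N)^{-5/2}\le\sup_dG_1(N,d)\le C(\log N)^{-1/2}$.
\item[(ii)] $G_1(N,d)\ge c(\log N)^{-13/2}$ as soon as $d\ge N^C$.
\item[(iii)] There are a dimension, a frozen second layer and a distribution in the unit ball such that every sample of $N$ points from its support admits $W\in\gC$ with $\hat R(W)=0$ and $R(W)\ge c(\log N)^{-5}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The nets in our lower bounds are divergence-free shear flows $u=(0,\dots,0,v)$ with zero pressure and zero convective term. The lower bounds therefore also hold for the scalar equation $\partial_tv=\nu\Delta v+\kappa\|\Hess v\|_{S_s}$. All bounds on the generalization error remain true with $R-\hat R$ in place of $\hat R-R$.
\end{remark}

\begin{remark}
The risk of \citet{source} also has an initial-condition term, computed on an independent sample. Including it does not change our lower bounds on the generalization error. We choose $W$ without looking at that sample, so its contribution to $\hat R-R$ has mean zero.
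\end{remark}

\begin{remark}
The upper bound for $\kappa=0$ is a version of Theorem 1 of \citet{source}. We prove it along the way because their constants sum the rows of $A$ before taking absolute values, and this needs repair. For example, take $d=2$, $p=1$, $A=(1,-1)^\top$ and $a=0$. Then $B_{f_1},\dots,B_{f_5},B_a$ can all be taken to be $0$, so their bound is $0$. Yet their class contains $w=0$ and $w=(0,0,1)$, so the error is positive for $\tanh$, uniform sampling and zero initial data.
\end{remark}

\section{Generalization Bounds for Uncertain Viscosity (Theorems \ref{thm:main} and \ref{thm:pucci})}\label{sec:proof}

\subsection{An Outline of the Proof Technique}

Write $\gR(\gF)=\E\sup_{f\in\gF}\frac1N\sum_i\epsilon_if(z_i)$ for the Rademacher complexity. Put $\Lambda=1$ if $\gD$ is supported in the unit ball, and $\Lambda=\sqrt{2\log(2d+2)}$ otherwise. The first two lemmas give the upper bounds in terms of the class
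\[
\gH_s=\Big\{z\mapsto\|\Hess v(z)\|_{S_s}\ :\ v=\sum_qa_q\sigma(\ip{w_q}{z}),\ \sum_q|a_q|\le1,\ \|w_q\|_1\le1\Big\}.
\]

\begin{lemma}\label{lem:reduce}
For every distribution on the cube and every frozen second layer,
\[
\E\sup_{W\in\gC}\pm\big(\hat R(W)-R(W)\big)\le C\Big(\frac{\Lambda}{\sqrt N}+\kappa\,\gR(\gH_s)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:hess}
Let $\bar s=\min\{s,2\}$ and $m=\min\{N,d\}$.
\begin{enumerate}
\item[(a)] $\gR(\gH_s)\le C\,m^{1/\bar s-1/2}\big(\Lambda+\sqrt{\log2m}\big)/\sqrt N$.
\item[(b)] $\gR(\gH_2)\le C\Lambda/\sqrt N$.
\item[(c)] If $\gD$ is supported in the unit ball and $N\ge2$, then $\gR(\gH_1)\le C(\log N)^{-1/2}$.
\end{enumerate}
\end{lemma}

For the lower bounds, a collocation point will encode an address $\omega\in\{0,1\}^n$, and the first layer will encode an arbitrary table $b:\{0,1\}^n\to\{\pm1\}$. We first write $b(\omega)$ as a short product of matrices, each depending on one bit of $\omega$.

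Call $(n,T,M)$ \emph{feasible} if $4$ divides $T$ and there is a map $\iota:[T]\to[n]$ with the following property. For every table $b$ there are $M\times M$ signed permutation matrices $U_{j,\tau}$, for $j\in[T]$ and $\tau\in\{0,1\}$, such that
\begin{equation}\label{eq:program}
U_{T,\omega_{\iota(T)}}\cdots U_{1,\omega_{\iota(1)}}=b(\omega)\,I\qquad\text{for all }\omega\in\{0,1\}^n.
\end{equation}

\begin{lemma}[after \citealp{potechin} and \citealp{cook}]\label{lem:program}\
\begin{enumerate}
\item[(a)] $(n,\,4n+4,\,2^{2^n})$ is feasible.
\item[(b)] If $n=rh$ with positive integers $r,h$, then $(n,\,12nr2^h,\,M)$ is feasible for some $M\in[2^n,(4r)^r2^n]$.
\end{enumerate}
\end{lemma}

When the factors are placed around a cycle, a Schatten norm detects the sign of their product, with a loss that is only polynomial in $T$. Below, $E_{i,j}$ denotes a matrix unit and the index $j\in[T]$ is cyclic.

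\begin{lemma}\label{lem:cycle}
Let $1\le s<2$ and let $4$ divide $T$. There are numbers $\phi_\pm\in[0,2]$, depending only on $s$ and $T$, with $\phi_--\phi_+\ge cT^{-1-s}$ and the following property. If $O_1,\dots,O_T$ are orthogonal $M\times M$ matrices with $O_T\cdots O_1=\pm I$, then
\[
H=\sum_{j=1}^T\big(E_{j+1,j}\otimes O_j+E_{j,j+1}\otimes O_j^\top\big)
\quad\text{satisfies}\quad\|H\|_{S_s}=(MT)^{1/s}\phi_\pm .
\]
\end{lemma}

The net has to read the address bits without having biases, so it uses time as a bias. A \emph{gate} is a finite sum
\begin{equation}\label{eq:gate}
g(\xi,t)=\sum_l\theta_l\,\sigma''(\alpha_l\xi+\alpha_l't),\qquad\sum_l|\theta_l|\le1,\quad|\alpha_l|+|\alpha_l'|\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:gate}\
\begin{enumerate}
\item[(a)] For every integer $J\ge1$ there are gates $g_0,g_1$ and $\rho\in[c/J,C/J]$ such that $g_\tau(\tau'/J,\frac12)=\rho\,\one[\tau=\tau']$ for $\tau,\tau'\in\{0,1\}$.
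\item[(b)] Assume (A2) and let $h$ be a large integer. Put $\mu=e^{-h^2}$, $\rho=e^{-h^{17}}$, $I_0=[0,\frac12-\frac1h]$ and $I_1=[\frac12+\frac1h,1]$. There are gates $g_0,g_1$ such that $|g_\tau(\xi,\frac12)-\rho\,\one[\tau=\tau']|\le2\mu\rho$ for all $\xi\in I_{\tau'}$.
\end{enumerate}
\end{lemma}

The last lemma turns the ability to store tables into a generalization gap.

\begin{lemma}\label{lem:shatter}
Fix a second layer and let $K=2^n$. Let $X_\omega$, $\omega\in\{0,1\}^n$, be disjoint sets, each of $\gD$-measure $\zeta/K>0$. Suppose that for every table $b$ there is $W_b\in\gC$ with
\[
\E[L_{W_b}\mid X_\omega]-\E[L_{W_b}\mid X_{\omega'}]\ge\gamma>0\quad\text{whenever } b(\omega)=-1,\ b(\omega')=+1 .
\]
Then $\E\sup_{W\in\gC}\pm(\hat R(W)-R(W))\ge\frac{\gamma\zeta}{8}\min\{1,\sqrt{K/N}\}$ for both signs.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
All the upper bounds follow from Lemma \ref{lem:reduce} and Lemma \ref{lem:hess}(a),(b).

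For the lower bound in (iii), use one neuron. The choice $W=0$ has zero loss, and $u=(0,\dots,0,\sigma(t))$ has loss $\ell(\sigma'(t))$. By (A1) this loss differs at two points $(0,t_1)$ and $(0,t_2)$. For the uniform distribution on these points, the second net has $\E(\hat R-R)_+\ge c/\sqrt N$.

From now on $\kappa>0$ and $1\le s<2$.

\medskip\noindent{\bf Building the Net.}
Let $(n,T,M)$ be feasible, put $D=MT$ and $K=2^n$, and suppose that $d\ge2D+n+1$. Among the first $d-1$ spatial coordinates choose disjoint blocks $y,y'\in\R^D$ and $\xi\in\R^n$. Index $y$ and $y'$ by the vertex set $[T]\times[M]$. Fix gates $g_0,g_1$ and a number $0<\eta\le1/4$.

Given $b$, take the matrices in \eqref{eq:program}. An \emph{edge} is a triple $e=(j,\tau,i)\in[T]\times\{0,1\}\times[M]$. Suppose that $U_{j,\tau}$ maps the $i$-th basis vector to $\varsigma_e\in\{\pm1\}$ times the $i'$-th. We then set
\[
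e^-=(j,i),\qquad e^+=(j+1,i'),\qquad B_e=\varsigma_e\,(E_{e^+,e^-}+E_{e^-,e^+}).
\]
There are $2D$ edges, and each vertex is an endpoint of four of them. By \eqref{eq:program} and Lemma \ref{lem:cycle},
\begin{equation}\label{eq:H}
H_\omega:=\sum_{e=(j,\tau,i)}\one[\tau=\omega_{\iota(j)}]\,B_e
\qquad\text{satisfies}\qquad\|H_\omega\|_{S_s}=D^{1/s}\phi_{b(\omega)} .
\end{equation}
For $e=(j,\tau,i)$, write $g_\tau$ as in \eqref{eq:gate} and define
\[
\psi_e(y,\xi,t)=\frac14\sum_l\theta_l\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'\,
\sigma\big(\eta(\varepsilon y_{e^-}+\varepsilon'\varsigma_ey_{e^+})+\alpha_l\xi_{\iota(j)}+\alpha_l't\big).
\]
This function is odd in $y_{e^-}$ and odd in $y_{e^+}$. Hence at $y=0$ its time derivative vanishes, and so do all its second derivatives except the mixed one in $y_{e^-},y_{e^+}$. Computing that derivative gives
\begin{equation}\label{eq:edge}
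\Hess\psi_e(0,\xi,t)=\eta^2g_\tau(\xi_{\iota(j)},t)\,B_e ,
\end{equation}
where $B_e$ is padded with zeros. Now put
\[
\Psi=\frac1{8D}\sum_e\psi_e,\qquad v_b=\Psi(y,\xi,t)-\Psi(y',\xi,t)+a_0\,\sigma(w_0t),\qquad\beta(t)=-a_0w_0\,\sigma'(w_0t).
\]
By (A1) we can choose $w_0\in(0,1/4]$ and $a_0=\pm1/2$ so that $\beta_0:=\beta(1/2)>0$.

Take $u=(0,\dots,0,v_b)$ and $P=0$. The outer coefficients have total modulus at most $\frac14+\frac14+\frac12$, and they do not depend on $b$. Each inner weight vector has $\ell_1$ norm at most $2\eta+\frac12\le1$. So this net is given by one frozen second layer and some $W_b\in\gC$. Since $v_b$ does not depend on $x_d$, the divergence and the convective term vanish. Therefore
\begin{equation}\label{eq:loss}
L_{W_b}=\ell\big(\partial_tv_b-\nu\Delta v_b-\kappa\|\Hess v_b\|_{S_s}\big).
\end{equation}
With $\rho$ as in the relevant part of Lemma \ref{lem:gate}, we write
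\[
\Theta=\frac{\eta^2\rho}{8D}\,(2D)^{1/s}.
\]

\medskip\noindent{\bf Collocation Points in the Unit Ball.}
Take $\eta=1/4$ and the gates of Lemma \ref{lem:gate}(a) with $J=\lceil2\sqrt n\rceil$. Let $z_\omega$ have $\xi=\omega/J$, $t=1/2$, and all other coordinates zero. Then $\|z_\omega\|_2\le1$. By \eqref{eq:edge},
\[
\Hess v_b(z_\omega)=\frac{\eta^2\rho}{8D}\,\big(H_\omega\oplus(-H_\omega)\oplus0\big),
\]
and this matrix has trace zero. As $\ell$ is even, \eqref{eq:H} and \eqref{eq:loss} give
\begin{equation}\label{eq:exact}
L_{W_b}(z_\omega)=\ell\big(\beta(\tfrac12)+\kappa\Theta\phi_{b(\omega)}\big).
\end{equation}
On $[\beta_0,\infty)$ we have $\ell'\ge\min\{\beta_0,\delta\}$. Let $\gD$ be uniform on the points $z_\omega$. Lemma \ref{lem:shatter} applies with $X_\omega=\{z_\omega\}$, $\zeta=1$ and $\gamma=c\,\Theta T^{-1-s}$. It yields
\begin{equation}\label{eq:master}
G_s(N,d)\ \ge\ c\,n^{-1/2}\,T^{-1-s}\,D^{1/s-1}\min\{1,\sqrt{K/N}\}.
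\end{equation}

\medskip\noindent{\bf Choosing the Parameters.}
Use Lemma \ref{lem:program}(b) with $h=\lceil\log^2r\rceil$ and $n=rh$. As $r\to\infty$ we have $r\log(4r)=o(n)$ and $h^{17}=o(n)$. Consequently
\begin{equation}\label{eq:params}
T=e^{O(h)}=K^{o(1)},\qquad e^{h^{17}}=K^{o(1)},\qquad K\le D=K^{1+o(1)}.
\end{equation}
Let $r$ be the largest integer with $2D+n+1\le m$. The ratio of consecutive values of $n$ tends to $1$, so $K=m^{1-o(1)}$. Also $K\le N$. Hence \eqref{eq:master} gives
\[
G_s(N,d)\ge K^{1/s-1-o(1)}\sqrt{K/N}=m^{1/s-1/2-o(1)}/\sqrt N,
\]
which proves (i).

\medskip\noindent{\bf Uniform Collocation Points.}
Keep these parameters, but use the gates of Lemma \ref{lem:gate}(b) and $\eta=\mu\rho$. Let
\[
X_\omega=\{z\in[0,1]^{d+1}:\ \xi_i\in I_{\omega_i}\text{ for all } i\in[n],\ \ \tfrac12\le t\le\tfrac12+\eta\}.
\]
Each of these sets has measure $\zeta/K$, where $\zeta=\eta(1-2/h)^n=K^{-o(1)}$. By \eqref{eq:params} we also have $\Theta T^{-1-s}=K^{1/s-1-o(1)}$. We estimate \eqref{eq:loss} on $X_\omega$, where $y$ and $y'$ are now random.

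First consider the $(y,y')$ block of the Hessian. Moving $(y,t)$ to $(0,1/2)$ changes the argument of each neuron of $\psi_e$ by at most $3\eta$. Since $\sigma''$ is Lipschitz, \eqref{eq:edge} and Lemma \ref{lem:gate}(b) show that the $y$ block of $\Hess\psi_e$ is
\[
\eta^2\rho\,\big(\one[\tau=\omega_{\iota(j)}]\,B_e+B'_e\big),
\]
where $B'_e$ is supported on the $2\times2$ principal submatrix indexed by $e^\pm$ and has entries $O(\mu)$. Each vertex meets four edges, so $\sum_eB'_e$ has operator norm $O(\mu)$. The same holds for $y'$. By \eqref{eq:H}, the $(y,y')$ block of $\Hess v_b$ has $S_s$ norm $\Theta(\phi_{b(\omega)}+O(\mu))$.

Next let $\partial$ be any of $\partial_t$, $\Delta$ and $\partial^2_{\xi_i}$. Changing one coordinate of $y$ affects four of the functions $\psi_e$, so it changes $\partial\Psi$ by $O(1/D)$. Given $(\xi,t)$, the coordinates of $y$ and $y'$ are independent and identically distributed. The Efron-Stein inequality therefore gives
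\begin{equation}\label{eq:ES}
\E\big[(\partial\Psi(y,\xi,t)-\partial\Psi(y',\xi,t))^2\,\big|\,\xi,t\big]=2\operatorname{Var}(\partial\Psi\mid\xi,t)=O(1/D).
\end{equation}

Finally let $Z$ be the part of $\Hess v_b$ outside the $(y,y')$ block. Its non-zero entries lie in the rows or columns of $\xi$, so its rank is at most $2n$. It has $O(D)$ non-zero entries that pair $\xi$ with $y$ or $y'$, each of size $O(1/D)$. Its $\xi$ block is diagonal, and its entries there obey \eqref{eq:ES}. Hence
\[
\E[\|Z\|_{S_s}\mid X_\omega]\le\sqrt{2n}\ \E[\|Z\|_{S_2}^2\mid X_\omega]^{1/2}=O(nD^{-1/2}).
\]

Since $\ell$ is Lipschitz, these three estimates give
\[
\E[L_{W_b}\mid X_\omega]=\E\big[\ell\big(\beta(t)+\kappa\Theta\phi_{b(\omega)}\big)\,\big|\,X_\omega\big]+O(\mu\Theta+nD^{-1/2}).
\]
Both errors are $o(\Theta T^{-1-s})$. For the first, $\mu=e^{-h^2}$ while $T=e^{O(h)}$. For the second, $nD^{-1/2}=K^{-1/2+o(1)}$ while $1/s-1>-1/2$. The conditional law of $t$ does not depend on $\omega$, and $\beta(t)\ge\beta_0/2$ on $X_\omega$ when $m$ is large. So Lemma \ref{lem:shatter} applies with $\gamma=c\,\Theta T^{-1-s}$. It gives $G_s^{\rm unif}(N,d)\ge K^{1/s-1-o(1)}\sqrt{K/N}$, which proves (ii).
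\end{proof}

\subsection{Proof of Theorem \ref{thm:pucci}}

\begin{proof}
The upper bound follows from Lemma \ref{lem:reduce} and Lemma \ref{lem:hess}(c). Put $n_0=\lceil\log_2N\rceil+1$. For $s=1$ and $n\ge n_0$, inequality \eqref{eq:master} reads
\[
G_1(N,d)\ge c\,n^{-1/2}T^{-2}\qquad\text{whenever } d\ge2MT+n+1 .
\]

For (i), use Lemma \ref{lem:program}(a) with $n=n_0$.

For (ii), use Lemma \ref{lem:program}(b) with $h=\lceil\log_2n_0\rceil$ and $r=\lceil n_0/h\rceil$. Then $n_0\le n\le2n_0$ and $T=O(n_0^3)$. Since $r\le2^h$, we also have $M\le2^{4n}=N^{O(1)}$.

For (iii), use the construction for (i), but choose $a_0$ so that $\beta(1/2)=-\kappa\Theta\phi_+$. Since $\Theta=O(n^{-1/2})$, we have $|a_0|\le1/2$ for large $N$. Let $b(\omega)=+1$ exactly when $z_\omega$ belongs to the sample. By \eqref{eq:exact}, the loss is zero at all sampled points. At least half of the $K\ge2N$ points are unsampled, and there the loss is $\ell(\kappa\Theta(\phi_--\phi_+))\ge c\,n^{-5}$.
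\end{proof}

\section{Lemmas Towards the Generalization Bounds for Uncertain Viscosity}\label{sec:lemmas}

We use the following standard facts \citep{bartlett,ledoux}.
\begin{itemize}
\item Each one-sided expected worst-case deviation over a class $\gF$ is at most $2\gR(\gF)$.
\item $\gR$ is additive over sums of classes, and is unchanged by negation and by taking closed convex hulls. Composition with a $1$-Lipschitz function on $\R$ does not increase it.
\item If $\gF$ is bounded by $B$, its absolutely convex hull has complexity at most $2\gR(\gF)+B/\sqrt N$.
\item The class $\{z\mapsto\ip wz:\|w\|_1\le1\}$ has complexity at most $\Lambda/\sqrt N$.
\end{itemize}
We also use the inequality of \citet{maurer}. If $\Phi$ is $L$-Lipschitz for the Euclidean norm and $f=(f_j)_j$ ranges over a class of vector-valued functions, then, with independent signs $\epsilon_{ij}$,
\begin{equation}\label{eq:maurer}
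\E\sup_f\sum_i\epsilon_i\,\Phi(f(z_i))\le\sqrt2\,L\ \E\sup_f\sum_{i,j}\epsilon_{ij}f_j(z_i).
\end{equation}

Let $\gF_1,\gF_2,\gF_3$ be the absolutely convex hulls of the functions
\[
\sigma'(\ip wz),\qquad\sigma''(\ip wz),\qquad\sigma(\ip wz)\,\sigma'(\ip{w'}z),
\]
respectively, where $\|w\|_1,\|w'\|_1\le1$. The facts above, with \eqref{eq:maurer} for the product, give $\gR(\gF_i)\le C\Lambda/\sqrt N$.

\subsection{Proof of Lemma \ref{lem:reduce}}

\begin{proof}
Put $\beta_k=\sum_q|A_{kq}|+\sum_q|a_q||w_{qk}|$, so that $\sum_k\beta_k\le2$. Differentiating the net gives
\[
\partial_tu_k+\partial_{x_k}P\in\beta_k\gF_1,\quad\Delta u_k\in\beta_k\gF_2,\quad(u\cdot\nabla)u_k\in\beta_k\gF_3,\quad\|\Hess u_k\|_{S_s}\in\beta_k\gH_s,
\]
and $\nabla\cdot u\in\gF_1$. Let $\gF=\gF_1+\nu\gF_2+\gF_3-\kappa\gH_s$, which is bounded by a constant $B$. Then $\res_k\in\beta_k\gF$ and $\nabla\cdot u\in\gF$.

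Let $\gG=\{(|f|-\theta)_+:f\in\gF,\ 0\le\theta\le B\}$, which contains $0$. For $\beta>0$, Definition \ref{def:huber} gives
\[
\ell(\beta f)=\beta\int_0^\delta(|f|-\theta/\beta)_+\,d\theta .
\]
So every $L_W$ lies in $(2+\lambda_0)\delta$ times the closed convex hull of $\gG$. Two scalar contractions give $\gR(\gG)\le\gR(\gF)+B/\sqrt N$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hess}}

\begin{proof}
Let $\bar w_q$ be the spatial part of $w_q$ and let $B=\max_{[-1,1]}|\sigma''|$. We have
\[
\Hess v(z)=\sum_qa_q\,\sigma''(\ip{w_q}z)\,\bar w_q\bar w_q^\top .
\]
Put $\varrho_j=\sum_q|a_q||w_{qj}|$ for $j\in[d+1]$, so that $\sum_j\varrho_j\le1$.

\medskip\noindent{\bf Part (a).}
Let $\gJ\subseteq[d]$ index the $m$ largest of $\varrho_1,\dots,\varrho_d$. Let $Y^v(z)$ be the principal submatrix of $\Hess v(z)$ on $\gJ$, with its rows and columns relabelled by $[m]$.

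For any matrix $Y$, Jensen's inequality applied to the diagonal of $(YY^\top)^{\bar s/2}$ gives $\|Y\|_{S_{\bar s}}^{\bar s}\le\sum_j\|Y_{j,:}\|_2^{\bar s}$. Row $j$ of $\Hess v$ has norm at most $B\varrho_j$, and $\varrho_j\le1/m$ for $j\in[d]\setminus\gJ$. Deleting first the rows and then the columns outside $\gJ$, we obtain
\[
\big|\|\Hess v\|_{S_s}-\|Y^v\|_{S_s}\big|\le2B\Big(\sum_{j\in[d]\setminus\gJ}\varrho_j^{\bar s}\Big)^{1/\bar s}\le2B\,m^{1/\bar s-1}.
\]
If $m=d$ the left side is zero, and otherwise $m=N$. In both cases it is at most $2Bm^{1/\bar s-1/2}/\sqrt N$.

The entries of $Y^v$ have the form $c_{jl}f_{jl}$ with $f_{jl}\in\gF_2$, $c_{jl}\ge0$ and $\sum_{j,l}c_{jl}\le\sum_q|a_q|\|w_q\|_1^2\le1$. On $m\times m$ matrices, the $S_s$ norm is $m^{1/\bar s-1/2}$-Lipschitz for the Frobenius norm. So \eqref{eq:maurer} gives
\[
\E\sup_v\sum_i\epsilon_i\|Y^v(z_i)\|_{S_s}\le\sqrt2\,m^{1/\bar s-1/2}\ \E\max_{j,l\in[m]}Z_{jl},
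\qquad Z_{jl}=\sup_{f\in\gF_2}\sum_i\epsilon_{ijl}f(z_i).
\]
Flipping one sign changes $Z_{jl}$ by at most $2B$. Given the sample, the $Z_{jl}$ therefore have a common mean and are sub-Gaussian about it with variance proxy $NB^2$. Hence $\E\max_{j,l}Z_{jl}\le N\gR(\gF_2)+B\sqrt{2N\log(m^2)}$, which proves (a).

\medskip\noindent{\bf Part (b).}
For a standard Gaussian matrix $\Gamma$ we have $\|Y\|_{S_2}=\sqrt{\pi/2}\,\E|\ip\Gamma Y|$. Moreover $\ip{\Gamma}{\Hess v}\in\beta_\Gamma\gF_2$, where $\beta_\Gamma=\sum_q|a_q||\bar w_q^\top\Gamma\bar w_q|$ satisfies $\sqrt{\pi/2}\,\E\beta_\Gamma\le1$. So $\gH_2$ lies in the closed convex hull of $\{|f|:f\in\gF_2\}$, and $\gR(\gH_2)\le\gR(\gF_2)$.

\medskip\noindent{\bf Part (c).}
As in \citet{magen}, we reduce to few variables and discretize them. Condition on the sample. Put $n=\lceil\frac14\log_2N\rceil$ and $\gJ=\{j:\frac1N\sum_iz_{ij}^2\ge1/n\}$, so that $|\gJ|\le n$. Define $\hat z_{ij}=\lfloor\sqrt n\,z_{ij}\rfloor/\sqrt n$ for $j\in\gJ$, and $\hat z_{ij}=0$ otherwise. Then $\frac1N\sum_i|z_{ij}-\hat z_{ij}|\le n^{-1/2}$ for every $j$.

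Since $\|\bar w_q\bar w_q^\top\|_{S_1}\le1$ and $\sigma''$ is Lipschitz, every $f\in\gH_1$ satisfies
\[
\frac1N\sum_i|f(z_i)-f(\hat z_i)|\le\frac CN\sum_{i,j}\varrho_j|z_{ij}-\hat z_{ij}|\le Cn^{-1/2}.
\]
Each $\sqrt n\,\hat z_i$ is a non-negative integer vector supported on $\gJ$ with $\ell_1$ norm at most $n$. There are at most $\binom{2n}n\le4^n$ such vectors. Grouping equal points and applying Cauchy-Schwarz gives
\[
\E\sup_{f\in\gH_1}\frac1N\sum_i\epsilon_if(\hat z_i)\le B\sqrt{4^n/N}\le2BN^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:program}}

\begin{proof}
Write $b=(-1)^{\tilde b}$ with $\tilde b:\F_2^n\to\F_2$. A factor that does not depend on $\omega$ is obtained by taking $U_{j,0}=U_{j,1}$.

\medskip\noindent{\bf Part (a).}
Index the basis vectors by the functions $f:\F_2^n\to\F_2$. Let $S_\omega$ be the permutation $f\mapsto f(\cdot+\omega)$. It is a product of $n$ factors, each depending on one bit of $\omega$. Let $X$ be the permutation $f\mapsto f+\tilde b$, and let $Z$ be diagonal with entries $(-1)^{f(0)}$.

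Then $S_\omega ZS_\omega$ is diagonal with entries $(-1)^{f(\omega)}$. So $(XS_\omega ZS_\omega)^2$ multiplies the basis vector $f$ by $(-1)^{f(\omega)}(-1)^{f(\omega)+\tilde b(\omega)}=b(\omega)$. This product has $4n+4$ factors.

\medskip\noindent{\bf Part (b).}
Let $Q$ be the power of two in $[2r2^h,4r2^h)$, and put $M=Q^r$. Choose an $h$-dimensional $\F_2$-subspace $V$ of $\F_Q$ and identify $\F_2^n$ linearly with $V^r$. By interpolation there is a polynomial $F$ on $\F_Q^r$, of degree less than $2^h$ in each variable, that agrees with $\tilde b$ on $V^r$. Its total degree is less than $Q-1$.

A univariate polynomial of degree less than $Q-1$ sums to zero over $\F_Q$. As the characteristic is $2$, we get the Reed-Muller decoding identity
\[
\sum_{\lambda\ne0}F(\omega+\lambda y)=F(\omega)\qquad\text{for all } y\in\F_Q^r .
\]
Let $\chi:\F_Q\to\{\pm1\}$ be an additive character with $\chi(1)=-1$. Index the basis vectors by $y\in\F_Q^r$. For $\lambda\ne0$, let $Z_\lambda$ be diagonal with entries $\chi(F(\lambda y))$, and let $S_{\lambda,\omega}$ be the translation by $\lambda^{-1}\omega$. This translation is again a product of $n$ one-bit factors.

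The matrix $S_{\lambda,\omega}Z_\lambda S_{\lambda,\omega}$ is diagonal with entries $\chi(F(\omega+\lambda y))$. The product of these matrices over $\lambda\ne0$ is therefore $\chi(F(\omega))I=b(\omega)I$. It has $(Q-1)(2n+1)\le12nr2^h$ factors, and we pad it with identities.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cycle}}

\begin{proof}
Conjugating $H$ by $\operatorname{diag}(I,O_1,O_2O_1,\dots,O_{T-1}\cdots O_1)$ replaces $O_1,\dots,O_{T-1}$ by $I$ and $O_T$ by $\pm I$. Put $\tau=0$ for the sign $+$ and $\tau=1$ for the sign $-$. The eigenvalues of $H$ are then $M$ copies of $2\cos((2j+\tau)\pi/T)$, $j\in[T]$. So the formula for the norm holds with
\[
\phi_\pm^s=\frac1T\sum_{j=1}^T\Big|2\cos\frac{(2j+\tau)\pi}T\Big|^s\le2^s .
\]
Cauchy's beta integral gives the absolutely convergent Fourier series
\[
|2\cos\theta|^s=\sum_{l\in\mathbb Z}c_l\,e^{2\mathrm il\theta},\qquad c_l=\frac{\Gamma(s+1)}{\Gamma(1+\frac s2+l)\,\Gamma(1+\frac s2-l)} .
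\]
For even $l\ge2$, the reflection formula and Stirling's formula give
\[
-c_l=\frac{\Gamma(s+1)\sin(\pi s/2)}{\pi}\cdot\frac{\Gamma(l-\frac s2)}{\Gamma(l+1+\frac s2)}\ge c\,l^{-1-s},
\]
where we used $s<2$. Averaging over $j$ keeps only the multiples of $T/2$, so $\phi_\pm^s=\sum_{i\in\mathbb Z}(-1)^{i\tau}c_{iT/2}$. Since $T/2$ is even,
\[
\phi_-^s-\phi_+^s=-4\sum_{i\ge1\text{ odd}}c_{iT/2}\ge c\,T^{-1-s}.
\]
The function $y\mapsto y^s$ is increasing and $4$-Lipschitz on $[0,2]$, so the claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gate}}

\begin{proof}
{\bf Part (a).}
By (A1), fix $\alpha\in(0,1/8]$ with $\sigma''(\alpha)\ne\sigma''(0)$. Cut $[0,\alpha]$ into $J$ equal intervals. For one of them, say $[y_0,y_1]$, the number $\rho=\frac12|\sigma''(y_1)-\sigma''(y_0)|$ is at least $c/J$. It is at most $C/J$ because $\sigma''$ is Lipschitz. Up to a common sign, the required gates are
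\[
g_1=\tfrac12\big[\sigma''(\alpha\xi+2y_0t)-\sigma''(2y_0t)\big],\qquad
g_0=\tfrac12\big[\sigma''(2y_1t)-\sigma''(\alpha\xi+2y_0t)\big].
\]

\medskip\noindent{\bf Part (b).}
By (A2), choose $J\in\{h^4,h^4+1\}$ with $|\gamma_J|\ge J^{-2J}$. Let $q_1(\xi)=\Pr[\mathrm{Bin}(J,\xi)>J/2]$ and $q_0=1-q_1$. These are polynomials of degree at most $J$ with coefficients of modulus at most $3^J$. Hoeffding's inequality gives $|q_\tau-\one[\tau=\tau']|\le e^{-2J/h^2}\le\mu$ on $I_{\tau'}$.

The polynomials $(\xi+i)^J$, $0\le i\le J$, form a basis for degree at most $J$. Their coefficients are integers bounded by $(2J)^J$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
q_\tau(\xi)=\sum_{i=0}^Jc_{\tau,i}\,(\xi+i)^J,\qquad|c_{\tau,i}|\le e^{O(J^2\log J)} .
\end{equation}

Let $F$ be the power series in (A2), and put $\varepsilon=e^{-J^3}$. For $0\le y\le J+1$, the mean value theorem for finite differences gives $\vartheta\in[0,J\varepsilon y]$ such that
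\[
\frac1{\varepsilon^JJ!\,\gamma_J}\sum_{l=0}^J(-1)^{J-l}\binom Jl\sigma''(l\varepsilon y)=y^J\,\frac{F^{(J)}(\vartheta)}{F^{(J)}(0)} .
\]
By Cauchy's estimate for $F^{(J+1)}$ near $0$, the right side differs from $y^J$ by at most $\varepsilon\,e^{O(J\log J)}$.

In \eqref{eq:cramer}, replace $(\xi+i)^J$ by the left side above with $y=\xi+2it$. At $t=1/2$ the resulting function is within $\varepsilon\,e^{O(J^2\log J)}\le\mu$ of $q_\tau$. Its inner weights have $\ell_1$ norm at most $J\varepsilon(1+2J)\le1/2$. Its outer coefficients have total modulus at most $e^{J^4+O(J^2\log J)}\le1/\rho$. Multiplying it by $\rho$ gives $g_\tau$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shatter}}

\begin{proof}
Let $N_\omega$ be the number of sample points in $X_\omega$. Split the addresses into $K/2$ pairs. In each pair, set $b=-1$ at the address with the larger count and $b=+1$ at the other, breaking ties by a fair coin. Exchanging the two counts of any pair preserves their joint law. So $b$ is independent of the vector of pair totals, and hence of the number $N_*$ of points in the remaining set $X_*=[0,1]^{d+1}\setminus\bigcup_\omega X_\omega$.

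Write $\bar L_b(\omega)=\E[L_{W_b}\mid X_\omega]$, and define $\bar L_b(*)$ likewise (as $0$ if $\zeta=1$). Conditioning on the coins and on the set containing each sample point, we obtain
\begin{align*}
\E[\hat R(W_b)-R(W_b)]={}&\E\sum_{\{\omega,\omega'\}}\frac{N_\omega-N_{\omega'}}{2N}\big(\bar L_b(\omega)-\bar L_b(\omega')\big)\\
&+\E\sum_{\{\omega,\omega'\}}\Big(\frac{N_\omega+N_{\omega'}}{2N}-\frac\zeta K\Big)\big(\bar L_b(\omega)+\bar L_b(\omega')\big)
+\E\Big[\Big(\frac{N_*}N-1+\zeta\Big)\bar L_b(*)\Big].
\end{align*}
The second line vanishes by independence. The first line is at least $\frac{\gamma K}{4N}\E|Y|$, where $Y=N_\omega-N_{\omega'}$ for one pair.

Put $\lambda=2N\zeta/K$. Then $\E Y^2=\lambda$ and $\E Y^4\le\lambda+3\lambda^2$. H\"older's inequality gives
\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac12\min\{\lambda,\sqrt\lambda\}.
\]
This proves the bound for $\hat R-R$. Using $-b$ in place of $b$ proves it for $R-\hat R$.
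\end{proof}

\section{Conclusion}\label{sec:conclusion}

Weight bounds do not by themselves give a PINN the Monte Carlo rate in all dimensions, even when the operator is convex, Lipschitz, rotation invariant and uniformly elliptic. Along the family \eqref{eq:pde}, the exponent $1/2$ survives exactly for $s\ge2$, and below that threshold the optimal exponent is $1-1/s$. These are statements about growing dimension. For fixed $d$, Theorem \ref{thm:main} gives the upper bound $O(N^{-1/2})$ for every $s$.

Three questions remain open. First, for Pucci's operator we have placed the power of $\log N$ only between $-5/2$ and $-1/2$. Second, our lower bounds remain valid when the rows of $W$ are bounded in Euclidean norm, but our matching upper bounds use the $\ell_1$ norm, so the larger class may generalize more slowly still. Third, Theorem \ref{thm:pucci}(iii) shows that poor interpolating nets exist, and we do not know whether gradient-based training avoids them.

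\end{document}
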